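# STEIN'S PHENOMENON IN DIMENSIONS ONE AND TWO FOR DISCRETE SIGN-INVARIANT DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

A location vector $\theta\in\mathbb R^p$, $p\le2$, is to be estimated under quadratic loss from one observation $X$ whose error is sign-invariant and takes finitely many values. For $p=2$ and errors not confined to a line, $X$ is admissible if and only if the error has conditional mean zero given its residue modulo some discrete subgroup of the plane. For $p=1$ and errors uniform on $\pm w_1,\dots,\pm w_d$, with the $w_i$ linearly independent over the rationals, $X$ is admissible if and only if $d\le5$. The dominating estimators are nowhere worse than $X$ and are strictly better on a countable set of parameter values. Extensions of the inadmissibility results to concave losses and to errors with a continuous part are also given.

*Key words and phrases.* Admissibility, location parameters, sign-invariant distributions, quadratic loss, rational independence, oscillatory integrals.

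## 1. Introduction

Stein (1956) found that the usual estimator of a normal mean is inadmissible in three or more dimensions. Brown (1966) extended this to general location families. Explicit improvements under nonnormal errors were studied by Shinozaki (1984), Evans and Stark (1996) and Fathi, Goldstein, Reinert and Saumard (2022), among others. Xu (1997) obtained them for $p\ge3$ when the errors are sign-invariant and exchangeable and satisfy moment conditions.

Xu's distributions need not have densities. One of his two examples is uniform on the vertices of a cube, and his proof conditions on the absolute errors, which leaves finitely many possibilities. Indeed, his class consists of mixtures of uniform distributions on the signed permutations of a vector. It is therefore natural to ask whether the restriction $p\ge3$ is necessary for these distributions.

The classical results for $p\le2$ [Stein (1959), James and Stein (1961), Brown and Fox (1974)] do not decide this. For discrete errors, their method excludes improvement on a set of positive Lebesgue measure, which is weaker than admissibility. Blackwell (1951) proved admissibility for bounded integer-valued errors and gave examples in which the best invariant estimator is inadmissible. The idea of exploiting incommensurable error values goes back to that paper. We know of no result that locates the boundary between the two behaviors.

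In this paper we locate it for all finitely supported sign-invariant distributions that span the plane. For instance, when the error is uniform on the eight points $(\pm a,\pm b)$, $(\pm b,\pm a)$, the estimator $X$ is admissible exactly when $a/b$ is rational. On the line we show that, with rational probabilities, inadmissibility begins at exactly six rationally independent error magnitudes.

The proofs regard the group generated by the errors as a lattice $\mathbb Z^d$. This produces $d-p$ hidden nuisance coordinates, so the closest continuous analogues are the problems of Portnoy (1975) and Berger (1976), in which only some coordinates of a location vector are estimated. Sign-invariance makes the condition that $X$ be generalized Bayes into a dispersive equation for the prior. We obtain inadmissibility from the decay of its solutions, and admissibility in the hardest case from positive solutions that vanish at infinity.

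Section 2 states the main results and gives two examples. Section 3 treats other losses and distributions, and Section 4 discusses what remains open. All proofs are in Section 5.

## 2. Main results

Let $X=\theta+Z$, where the distribution of $Z$ is known and $\theta$ ranges over $\mathbb R^p$. Estimators are Borel functions, and the risk is $R(\delta,\theta)=E\|\delta(X)-\theta\|^2$. As usual, $X$ is inadmissible if some estimator has risk no larger at every $\theta$ and smaller at some $\theta$.

**Definition 1.** The vector $Z$ is *sign-invariant* if changing the signs of any of its coordinates preserves its distribution. If $Z$ has finite support, the additive group $G$ generated by the support is isomorphic to $\mathbb Z^d$, and $d$ is called the *rank* of $Z$.

Fix a basis of $G$ and let $N\in\mathbb Z^d$ be the coordinate vector of $Z$. Thus $Z=AN$, where the real $p\times d$ matrix $A$ is one-to-one on $\mathbb Z^d$. Put

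$$s(\xi)=E[Z\sin(\xi'N)],\qquad \xi\in\mathbb R^d.$$

**Definition 2.** The vector $Z$ is *balanced* if there is a discrete subgroup $\Gamma$ of $\mathbb R^p$ such that

$$E[Z\,I(Z\in x+\Gamma)]=0\quad\text{for every }x\in\mathbb R^p. \tag{2.1}$$

**Theorem 1.** *Let $p=2$, and let $Z$ be sign-invariant, finitely supported and not concentrated on a line. The following are equivalent:*

(i) *$X$ is admissible;*

(ii) *$Z$ is balanced;*

(iii) *$s(\xi)=0$ whenever $E[ZN']\xi=0$.*

*If all the probabilities $P(Z=z)$ are rational, these conditions hold if and only if $G$ is discrete.*

**Theorem 2.** *Let $p=1$, and let $Z$ be symmetric and finitely supported.*

(i) *If the rank of $Z$ is at most 4, then $X$ is admissible.*

*Suppose further that $P(Z=w_i)=P(Z=-w_i)=q_i/2>0$ for $1\le i\le d$, where $\sum q_i=1$ and the positive numbers $w_i$ are linearly independent over $\mathbb Q$.*

(ii) *If $d\ge6$, then $X$ is inadmissible.*

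(iii) *If $d=5$ and the products $q_iw_i$ are distinct, then $X$ is admissible.*

*In particular, when the $q_i$ are rational, $X$ is admissible if and only if $d\le5$.*

**Remark 1.** In every inadmissible case we obtain an estimator $X+g(X)$, with $g$ bounded and zero off $G$, whose risk is strictly smaller at every $\theta\in G$ and unchanged elsewhere. Repeating it on other cosets gives strict improvement on any prescribed countable set, such as $\mathbb Q^p$. By the classical results cited above, a Borel estimator cannot dominate $X$ strictly on a set of positive measure.

**Example 1.** Let $Z$ be uniform on the signed permutations of $(a,b)$, where $a,b>0$. These are the extreme points of Xu's class for $p=2$. The group $G$ contains $(2a,0)$ and $(2b,0)$, and it is discrete exactly when $a/b$ is rational. Hence $X$ is admissible for $(a,b)=(1,1.414)$ and inadmissible for $(a,b)=(1,\sqrt2)$.

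**Example 2.** Let $Z_1,Z_2$ be independent and symmetric, with $|Z_i|=1$ with probability $q\in(0,1)$ and $|Z_i|=\sqrt2$ otherwise. Each $X_i$ is admissible in its own problem, by Theorem 2(i). Put $a_1=q$ and $a_2=(1-q)\sqrt2$. Condition (iii) of Theorem 1 requires $a_1\sin(a_2r)=a_2\sin(a_1r)$ for all $r$, and hence $a_1=a_2$. In that case (2.1) holds with $\Gamma=(1+\sqrt2)\mathbb Z^2$. Thus $(X_1,X_2)$ is admissible for exactly one value, $q=2-\sqrt2$.

## 3. Extensions to other loss functions and to other distributions

Consider the loss

$$l(\|\delta-\theta\|^2), \tag{3.1}$$

where $l$ is nonnegative, concave and differentiable on $[0,\infty)$, with $0<l'<\infty$. The reweighting used by Brandwein and Strawderman (1980) and Xu (1997) applies here. Moreover, a continuous part of the error distribution does not affect the improvement.

**Theorem 3.** *Suppose that $Z$ is sign-invariant, that $El(\|Z\|^2)<\infty$ and that the set of atoms of $Z$ is finite and nonempty. Let $\widetilde Z$ take these values with probabilities proportional to $l'(\|z\|^2)P(Z=z)$. If $X$ is inadmissible under quadratic loss for the error $\widetilde Z$, then it is inadmissible under (3.1) for the error $Z$.*

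For example, contaminate the standard bivariate normal distribution by any positive amount of the distribution in Example 1, with $a/b$ irrational. Then $X$ is inadmissible under every loss (3.1).

## 4. Discussion

Truncating the flat prior proves admissibility on the line up to rank 4, which suggests that inadmissibility should begin at rank 5. Theorem 2(iii) shows that this prediction is wrong. In that case $X$ is also generalized Bayes for positive priors that oscillate and tend to zero, and these priors prove admissibility.

Large rank alone does not imply inadmissibility. If $0<w_i<1$ and $Z$ takes the values $\pm w_i$ and $\pm(1-w_i)$ with probabilities proportional to $1-w_i$ and $w_i$, respectively, then $Z$ is balanced with $\Gamma=\mathbb Z$. The proof of Theorem 1 shows that $X$ is then admissible, whatever the rank.

We have not classified all symmetric distributions of rank at least 5 on the line, and Theorem 2 omits ties among the $q_iw_i$ when $d=5$. Our dominating estimators are limits of solutions of finite convex programs. A closed form would be of interest.

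## 5. Proofs

The letters $c,C$ denote positive constants that may depend on the distribution of $Z$. We use two standard facts [E. M. Stein (1993), Chapter VIII; Sogge (1993), Chapter 1].

**(F1)** *Van der Corput's lemma.* Let $\varphi$ be real, with $|\varphi^{(j)}|\ge\lambda$ on an interval. If $j\ge2$, or if $j=1$ and $\varphi'$ is monotone, then on that interval
$$\Big|\int e^{i\varphi}\psi\Big|\le C_j\lambda^{-1/j}\Big(\sup|\psi|+\int|\psi'|\Big).$$

**(F2)** *Stationary phase.* Let $\mu$ have a smooth, compactly supported density on a hypersurface of $\mathbb R^n$ with nonzero Gaussian curvature. For a unit vector $v$ and $r\ge1$, $\hat\mu(rv)$ is a sum of boundedly many terms $e^{i\gamma r}B(r)$, with $\gamma$ real and $|B|+r|B'|\le Cr^{-(n-1)/2}$. The constant is uniform in $v$ and under small smooth perturbations of the surface. It is proportional to a bound on finitely many derivatives of the density.

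For an estimator $X+g(X)$, the excess risk is
$$\Delta_g(\theta)=E\|g(\theta+Z)\|^2+2E[Z'g(\theta+Z)].$$
It involves only the values of $g$ on $\theta+G$, so the cosets of $G$ give separate copies of one problem. If $\Delta_g\le0$, then $g$ is bounded, because $P(Z=z)\|z+g(\theta+z)\|^2\le E\|Z\|^2$.

For a finitely supported $u\ge0$, define
$$Mu(x)=Eu(x-Z),\qquad Du(x)=E[Zu(x-Z)],\qquad \mathcal E(u)=\sum_x\frac{\|Du(x)\|^2}{Mu(x)},$$
with $0/0=0$. Then
$$\sum_\theta u\,\Delta_g=\sum_x\{\|g\|^2Mu+2g'Du\}. \tag{5.1}$$
If $\Delta_g\le0$, it follows that
$$\sum\|g\|^2Mu\le2\sum\|g\|\,\|Du\|, \tag{5.2}$$
and the Cauchy–Schwarz inequality gives $\sum\|g\|^2Mu\le4\mathcal E(u)$. This is the method of Blyth (1951). The first lemma is a converse in the manner of Stein (1955).

**Lemma 1.** *If $\sup u\le C\mathcal E(u)$ for every finitely supported $u\ge0$ on $G$, then some bounded $g$, vanishing off $G$, has $\Delta_g<0$ throughout $G$.*

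**Proof.** Let $\rho$ be a strictly positive probability on $G$, let $F\subset G$ be finite, and let $m$ be the largest value of $\|Z\|$. For a probability $u$ on $F$, (5.1) is minimized by $g=-Du/Mu$, which is bounded by $m$. The minimum is $-\mathcal E(u)\le-C^{-1}\sum\rho u$.

The expression $\sum u(\Delta_g+\rho/C)$ is linear in $u$, and it is convex and continuous in the finitely many relevant values of $g$. The minimax theorem therefore gives a $g$, bounded by $m$, with $\Delta_g\le-\rho/C$ on $F$. Let $F$ increase to $G$ and take a pointwise convergent subsequence. □

Identify $G$ with $\mathbb Z^d$ and put $\hat u(\xi)=\sum u(x)e^{-i\xi'x}$. By symmetry, $\widehat{Du}=-is\hat u$.

Assume that $E[ZZ']$ is nonsingular. The derivative of $s$ at zero is $E[ZN']$, which has rank $p$. After reordering coordinates, write $\xi=(\tau,\zeta)\in\mathbb R^p\times\mathbb R^{d-p}$ and correspondingly $x=(t,y)$. By the implicit function theorem, the zeros of $s$ near the origin form an analytic graph $\tau=\omega(\zeta)$, and
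$$\tau-\omega(\zeta)=Q(\xi)s(\xi)$$
for a smooth matrix $Q$. For a smooth function $\chi$ of small support with $\chi(0)\ne0$, define
$$h(t)=\sup_{y\in\mathbb R^{d-p}}\Big|\int e^{i(t'\omega(\zeta)+y'\zeta)}\chi(\zeta)\,d\zeta\Big|.$$
The next proof uses the interpolation familiar from estimates of Strichartz (1977) type.

**Lemma 2.** *Let $p\le2$. The hypothesis of Lemma 1 holds if, for some such $\chi$,*
$$\sum_{t\in\mathbb Z^p}(1+\|t\|)^{2-2p}h(t)^{2/3}<\infty. \tag{5.3}$$

**Proof.** Choose $k\ge0$ on $\mathbb Z^d$ with $k(0)>0$ and with $\hat k$ smooth and supported near zero, where $\chi\ne0$. An autocorrelation of a smooth bump will serve as $\hat k$. With $\sigma=\tau-\omega(\zeta)$,
$$\hat k\hat u=i\hat k\,\|\sigma\|^{-2}\sigma'Q\,\widehat{Du}.$$
Hence $k*u=K*Du$, where
$$K(t,y)=\int e^{i(t'\omega+y'\zeta)}b_t(\zeta)\,d\zeta,\qquad
b_t(\zeta)=\frac{i}{(2\pi)^d}\int e^{it'\sigma}\frac{\sigma'}{\|\sigma\|^2}(\hat kQ)(\omega+\sigma,\zeta)\,d\sigma .$$
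The last integral is a principal value when $p=1$.

The Fourier transform of $\sigma/\|\sigma\|^2$ is a multiple of $t/\|t\|^p$. Thus $b_t$ is the convolution of this function with a Schwartz function depending smoothly on $\zeta$. Consequently $b_t$ and each of its $\zeta$-derivatives are $O((1+\|t\|)^{1-p})$.

Convolution in $y$ with $K(t,\cdot)$ therefore has norm $O((1+\|t\|)^{1-p})$ on $\ell^2$. Expanding $b_t/\chi$ as a Fourier integral shows that its norm from $\ell^1$ to $\ell^\infty$ is $O((1+\|t\|)^{1-p}h(t))$. By the Riesz–Thorin theorem, its norm from $\ell^{3/2}$ to $\ell^3$ is $O((1+\|t\|)^{1-p}h(t)^{1/3})$.

Let $U=\sup_t\|u(t,\cdot)\|_3$. Since $\|Mu(t,\cdot)\|_3\le U$, Hölder's inequality gives
$$\sum_t\|Du(t,\cdot)\|_{3/2}^2\le U\mathcal E(u).$$
Now $0\le k(0)u\le K*Du$. The Cauchy–Schwarz inequality in $t$ and (5.3) yield $U\le C\{U\mathcal E(u)\}^{1/2}$. Hence $\sup u\le U\le C\mathcal E(u)$. □

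**Proof of Theorem 1.** *(ii) implies (i).* Fix $\theta_0$ and let $u=\phi^2$ on $\theta_0+\Gamma$ and $u=0$ elsewhere, where
$$\phi(\theta)=\min\{1,(1-\log\|\theta-\theta_0\|/\log R)_+\}.$$
Given $x$ with $Mu(x)>0$, let $z_*$ maximize $\phi(x-z)$ over the support points $z\in x-\theta_0+\Gamma$. Then $Mu(x)\ge c\phi(x-z_*)^2$. By (2.1),
$$Du(x)=E\big[Z\,I(Z\in x-\theta_0+\Gamma)\{\phi(x-Z)^2-\phi(x-z_*)^2\}\big].$$
Therefore
$$\|Du(x)\|^2/Mu(x)\le C\{(1+\|x-\theta_0\|)\log R\}^{-2}.$$
The relevant $x$ lie in finitely many cosets of $\Gamma$, within distance $R+C$ of $\theta_0$. As $p\le2$, we get $\mathcal E(u)\le C/\log R$. If $\Delta_g\le0$, then $E\|g(\theta_0+Z)\|^2\le4\mathcal E(u)\to0$. Since $\theta_0$ is arbitrary, $g=0$.

*(iii) implies (ii).* Let $V$ be the kernel of $E[ZN']$. Then $E[Ze^{i\xi'N}]=0$ for $\xi\in V$. Distinct characters of $V$ are linearly independent, so $E[Z\,I(N\in n+V^\perp)]=0$ for every $n$.

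The space $V^\perp$ is the range of $E[NZ']$, and $AE[NZ']=E[ZZ']$ is nonsingular. Hence $A$ is one-to-one on $V^\perp$. Thus $\Gamma=A(\mathbb Z^d\cap V^\perp)$ is discrete and satisfies (2.1).

*(i) implies (iii).* Suppose that (iii) fails. Then $\omega$ is not linear, since otherwise the analytic function $s$ would vanish on $V$. There are two cases.

Suppose first that $v'\omega$ is nonlinear for every unit vector $v$. Each $v'\omega$ then has a nonzero directional derivative at zero of some order $j\ge2$. Compactness of the unit circle and (F1), applied along lines, give $h(t)\le C(1+\|t\|)^{-\epsilon}$ for some $\epsilon>0$ and some $\chi$.

Otherwise $\omega$ is a linear map plus $v\omega_0$, where $v\ne0$ is a fixed vector and $\omega_0$ is a nonlinear scalar function. Then (F1) gives $h(t)\le C(1+|v't|)^{-\epsilon}$.

In both cases (5.3) holds with $p=2$, so $X$ is inadmissible by Lemmas 1 and 2.

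Finally, if $G$ is discrete, (2.1) holds with $\Gamma=G$. Conversely, (2.1) gives $z=E[z-Z\mid Z\in z+\Gamma]$ for each support point $z$. If the probabilities are rational, this is a rational combination of elements of $\Gamma$. Hence $G\subset n^{-1}\Gamma$ for some integer $n$. □

**Proof of Theorem 2(ii).** Here $s(\xi)=\sum a_j\sin\xi_j$ with $a_j=q_jw_j$. Let $\psi$ be a smooth bump of small support with $\psi(0)=1$, and take
$$\chi(\zeta)=\frac{\psi(\omega(\zeta))}{a_1\cos\omega(\zeta)}\prod_{j=2}^d\psi(\zeta_j),\qquad J(r,z)=\int e^{i(zv-r\sin v)}\psi(v)\,dv.$$
Fourier inversion gives, with $x=(t,y)$,
$$\int e^{i(t\omega+y'\zeta)}\chi\,d\zeta=\frac1{2\pi}\int\prod_{j=1}^dJ(a_jr,x_j)\,dr. \tag{5.4}$$

We need the Airy-type bound
$$|J(r,z)|\le C|r|^{-1/3}(1+|r|^{-1/3}|r-z|)^{-1/4}. \tag{5.5}$$
The third derivative of the phase gives $|J|\le C|r|^{-1/3}$. Suppose that $m=|r-z|\ge|r|^{1/3}$. On $|v|\le(m/|r|)^{1/2}$, the first derivative has modulus at least $m/2$ and is monotone on each side of zero. Elsewhere the second derivative has modulus at least $c(m|r|)^{1/2}$. Thus (F1) gives $|J|\le C/m+C(m|r|)^{-1/4}\le C(m|r|)^{-1/4}$, which proves (5.5).

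Let $|t|\ge1$. Unless $|t|/2\le a_1|r|\le2|t|$, integration by parts shows that $J(a_1r,t)$ decays faster than any power of $|r|+|t|$. On the remaining range, apply (5.5) and Hölder's inequality to (5.4). Since $d>4$, this gives
$$h(t)\le C|t|^{-(d-1)/3}.$$
For $d\ge6$ we have $2(d-1)/9>1$, so (5.3) holds. □

**Proof of Theorem 2(i).** The case $Z=0$ is trivial. Otherwise $a=E[ZN]\ne0$. From now on we use the coordinates $x=ta+y$, with $t\in\mathbb R$ and $y\in a^\perp$. Put
$$|x|_*=\max(|t|^{1/3},\|y\|),\qquad B_R=\{x:|x|_*\le R\}.$$
For $R\ge1$, the set $B_R$ contains $O(R^{d+2})$ lattice points. Suppose that $\Delta_g\le0$ on $\mathbb Z^d$, and let $T(R)=\sum_{B_R}g^2$.

Choose a smooth $\phi$ with $I_{B_1}\le\phi\le I_{B_2}$. Let $\phi_R(x)=\phi(t/R^3,y/R)$ and $u=\phi_R^6$, with $R$ large. By symmetry,
$$Du(x)=\tfrac12E[Z\{u(x-N)-u(x+N)\}].$$
This equals $-\partial_tu(x)$ plus a remainder bounded by third derivatives of $u$ near $x$. Both $\partial_tu$ and these derivatives are $O(R^{-3}\phi_R^3)$, and $\phi_R$ varies by $O(1/R)$ over bounded distances. Hence
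$$|Du|\le CR^{-3}\{(Mu)^{1/2}+R^{-3}\},$$
and $Du=0$ outside $B_{3R}\setminus B_{R/2}$.

Since $g$ is bounded, (5.2) gives
$$\sum g^2Mu\le CR^{(d-4)/2}\Big(\sum g^2Mu\Big)^{1/2}+CR^{d-4}.$$
Therefore
$$T(R)\le CR^{d-4}. \tag{5.6}$$
If $d\le4$, then $g\in\ell^2$ and $\|Du\|_2$ is bounded in $R$. Using (5.2) again,
$$T(R/2)\le C\Big(\sum_{x\notin B_{R/2}}g^2\Big)^{1/2}\to0.$$
Thus $g=0$. □

For the rest of the proof of Theorem 2, let $d=5$ and let the $a_j=q_jw_j$ be distinct. Write $\xi'x=t\tau+y'\zeta$, where $\tau=a'\xi$ and $\zeta$ is the projection of $\xi$ on $a^\perp$. In these coordinates the zeros of $s$ near the origin again form an odd analytic graph,
$$\tau=\omega(\zeta)=P(\zeta)+O(\|\zeta\|^5),\qquad P(\zeta)=\tfrac16\sum_{j=1}^5a_j\zeta_j^3 .$$

Let $\Omega$ be the open cone in $a^\perp$ where the Hessian of $P$ is nonsingular. Its determinant is a nonzero multiple of
$$\sum_ja_j\prod_{i\ne j}\zeta_i. \tag{5.7}$$
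By Euler's identity, $\nabla P\ne0$ on $\Omega$.

Suppose that $e\in\Omega$ and $P(e)=0$, and let $\mathcal A$ be an affine hyperplane of $a^\perp$ through $e$ that misses the origin. In coordinates adapted to $e$ and $\mathcal A$, the Hessian of $P$ at $e$ is the Hessian of $P|_{\mathcal A}$ bordered by twice its gradient. Hence $\{P=0\}\cap\mathcal A$ is smooth at $e$, with nonzero Gaussian curvature.

**Lemma 3.** *For every nonzero $y\in a^\perp$ there is an $e\in\Omega$ with $P(e)=y'e=0$ and with $\nabla P(e)$ not parallel to $y$.*

**Proof.** Suppose not. Let $\Sigma$ be the zero set of $P$ on the unit sphere $S^2$ of $a^\perp\cap y^\perp$. A point of $\Sigma\cap\Omega$ is then a critical point of $P|_{S^2}$, nondegenerate by the preceding paragraph. Nearby points of $\Sigma$ would also be critical, so it is isolated in $\Sigma$. The algebraic set $\Sigma$ has only finitely many isolated points.

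On $\Sigma_0=\Sigma\setminus\Omega$, (5.7) vanishes, so no point of $\Sigma_0$ has exactly one zero coordinate. No nonzero point of $a^\perp$ with $P=0$ has three or more, since that would force two of the $a_j$ to be equal. It follows that $P$ does not vanish identically on any plane $\{\zeta_i=\zeta_j=0\}$ of $a^\perp$. Thus only finitely many points of $\Sigma$ have two zero coordinates.

Consider such a point of $\Sigma_0$, say with $\zeta_4=\zeta_5=0$. Nearby points of $\Sigma_0$ satisfy $\sum a_j/\zeta_j=0$, and hence $\zeta_4\zeta_5<0$. Therefore the sign of $\zeta_1\cdots\zeta_5$ extends to an odd continuous map from $\Sigma_0$ to $\{-1,1\}$. Assign odd values $\pm1$ on the isolated points $\Sigma\cap\Omega$, and extend the result to an odd continuous real function $f$ on $S^2$. The odd map $(P,f):S^2\to\mathbb R^2$ has no zero, contrary to the Borsuk–Ulam theorem. □

Let $\mathcal B$ be the space of real, even, smooth functions on $a^\perp\setminus\{0\}$ that are homogeneous of degree $-3$ and supported in $\Omega$. For $b\in\mathcal B$ define
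$$H_b(t,y)=\int e^{i(tP(\zeta)+y'\zeta)}b(\zeta)\,d\zeta$$
by summing over a smooth dyadic partition of unity. By (F2) with $n=5$, the term with $\|\zeta\|$ of order $\lambda$ is at most
$$C\lambda(1+\lambda|x|_*)^{-2}. \tag{5.8}$$
So $H_b$ is real and continuous off the origin, and it is $O(1/|x|_*)$. By dominated convergence it may also be computed with a Gaussian convergence factor. In particular, $H_b(r^3t,ry)=r^{-1}H_b(t,y)$ for $r>0$.

**Lemma 4.** *For some $b\in\mathcal B$, the function $H_b$ is strictly positive off the origin.*

**Proof.** Suppose not. By the Hahn–Banach theorem there is a probability $\nu$ on the compact set $S=\{|x|_*=1\}$ such that $\int H_b\,d\nu=0$ for every $b\in\mathcal B$. If possible, take $(t_0,y_0)$ in the support of $\nu$ with $y_0\ne0$. Otherwise $\nu$ is carried by the two points $(\pm1,0)$, and we take any $y_0\ne0$.

Apply Lemma 3 to $y_0$. Choose a linear form $\ell$ with $\ell(e)=1$, and put $\mathcal A=\{\ell=1\}$. Let $\beta\ge0$ be a smooth bump on $\mathcal A$, with $\beta(e)>0$ and sufficiently small support.

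Let $\kappa$ be the stable density with characteristic function $\exp(-|v|^{2/3})$, and let $\kappa_\epsilon(\sigma)=\epsilon^{-1}\kappa(\sigma/\epsilon)$. Rotating the contour in the inversion formula gives
$$|\kappa^{(j)}(\sigma)|\le C_j(1+|\sigma|)^{-5/3-j}. \tag{5.9}$$
Define $b_\epsilon(r\eta)=|r|^{-3}\beta(\eta)\kappa_\epsilon(P(\eta))$ for $\eta\in\mathcal A$, and write $H_\epsilon=H_{b_\epsilon}$. With $d\eta$ suitably normalized,
$$H_\epsilon=\lim_{\gamma\downarrow0}\int e^{-\gamma r^2}I(r)\,dr,\qquad
I(r)=\int e^{i(r^3tP(\eta)+ry'\eta)}\beta(\eta)\kappa_\epsilon(P(\eta))\,d\eta .$$
Disintegrate $\beta\,d\eta$ as $d\mu_\sigma\,d\sigma$ along the surfaces $P=\sigma$, and set $F_\sigma(r)=\int e^{iry'\eta}d\mu_\sigma$. Then
$$I(r)=\int\kappa_\epsilon(\sigma)e^{ir^3t\sigma}F_\sigma(r)\,d\sigma.$$

*Step 1: approximation away from $t=0$.* Replacing $F_\sigma$ by $F_0$ changes $I$ to $I^0(r)=\exp(-|\epsilon t|^{2/3}r^2)F_0(r)$. For $t\ne0$, its integral is
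$$H^0_\epsilon=2\pi\int\varphi_{\epsilon,t}(y'\eta)\,d\mu_0\ge0,$$
where $\varphi_{\epsilon,t}$ is the centered normal density with variance $2|\epsilon t|^{2/3}$. We claim that $H_\epsilon-H_\epsilon^0\to0$ as $\epsilon\to0$, uniformly on $S\cap\{|t|\ge c\}$.

Since $|F_\sigma(r)-F_0(r)|\le C\min\{1,(1+|r|)|\sigma|\}$, (5.9) gives
$$|I(r)-I^0(r)|\le C\{\epsilon(1+|r|)\}^{2/3}.$$
The integral of this bound over $|r|\le\epsilon^{-3/8}$ is $O(\epsilon^{1/24})$. For larger $|r|$, the gradient of the phase in $\eta$ has norm at least $c|r|^3$. Integration by parts gives $|I(r)|\le C_n\epsilon^{-1}(\epsilon|r|^3)^{-n}$ for every $n$. Thus the integrals of $|I|$ and $|I^0|$ over this range tend to zero, and the claim follows.

*Step 2: pointwise limits.* At $t=0$, $H_\epsilon$ is a limit of integrals of normal densities against a positive measure, so it is nonnegative. With Step 1, this gives $\liminf H_\epsilon\ge0$ on all of $S$. Also $H_\epsilon(\pm1,0)\to\infty$.

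For $y$ near $y_0$, the map $\eta\mapsto(P(\eta),y'\eta)$ is a submersion on the support of $\beta$, by Lemma 3. It carries $\beta\,d\eta$ to a bounded continuous density $f_y$ with $f_y(0,0)>0$. We have
$$H_\epsilon(0,y)=2\pi\int\kappa_\epsilon(\sigma)f_y(\sigma,0)\,d\sigma,\qquad H^0_\epsilon(t,y)=2\pi\int\varphi_{\epsilon,t}(v)f_y(0,v)\,dv.$$
Both tend to $2\pi f_y(0,0)$. Hence $\liminf H_\epsilon>0$ on a set of positive $\nu$-measure.

*Step 3: a uniform lower bound.* We show that $H_\epsilon\ge-C$ on $S$ for small $\epsilon$. Step 1 covers $|t|=1$, so let $\|y\|=1$.

Suppose first that the gradient of $y'\eta$ along $\mathcal A$ is bounded away from zero. It suffices to prove, uniformly in $t,\sigma,y$ and $\gamma>0$, that
$$\int e^{ir^3t\sigma}e^{-\gamma r^2}F_\sigma(r)\,dr\ge-C. \tag{5.10}$$
The integral is nonnegative if $t\sigma=0$. Otherwise put $m=|t\sigma|^{-1/3}$, which is at least 1 when the support of $\beta$ is small. Replacing $e^{ir^3t\sigma}$ by $e^{-r^2/m^2}$ makes the integral nonnegative, so we need only bound the effect of this replacement.

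By (F2) with $n=3$, $|F_\sigma(r)|\le C/|r|$. On $|r|\le m$ the two factors differ by at most $2|r|/m$, so this range contributes $O(1)$. The Gaussian factor also contributes $O(1)$ on $|r|>m$. For the oscillating factor on that range, write $F_\sigma$ as in (F2). Each phase has third derivative $\pm6m^{-3}$, and each amplitude has supremum and variation $O(1/m)$. By (F1) the contribution is again $O(1)$. This proves (5.10).

For the remaining $y$, use a second hyperplane $\mathcal A_1$ through $e$ that misses the origin. Every unit $y$ has gradient bounded away from zero along at least one of the two. On $\mathcal A_1\cap\{P=\sigma\}$, the function $b_\epsilon$ is a fixed nonnegative bump times $\kappa_\epsilon(\sigma/\ell(\eta)^3)$. By (5.9), it and its derivatives along this surface are $O(\epsilon^{-1}(1+|\sigma|/\epsilon)^{-5/3})$. The integral of this bound over $\sigma$ does not depend on $\epsilon$, so the same argument applies.

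Fatou's lemma now gives $0\ge\int\liminf H_\epsilon\,d\nu>0$, a contradiction. □

**Lemma 5.** *There are $\alpha_0>1$ and functions $\pi_\alpha$ on $\mathbb Z^5$, $1<\alpha\le\alpha_0$, such that $D\pi_\alpha=0$ and*
$$\pi_\alpha(x)\ge c\max(1,|x|_*)^{-\alpha},\qquad \|D(\pi_\alpha\phi_R)\|_2^2\le\frac{C}{(\alpha-1)R} \tag{5.11}$$
*for all large $R$. The constants do not depend on $\alpha$.*

**Proof.** Take $b$ from Lemma 4. Let $k$ be an even probability density on $a^\perp$ whose Fourier transform is smooth and compactly supported. For a large $L$, define
$$v_f(x)=\int e^{i(t\omega(\zeta)+y'\zeta)}f(\zeta)\,d\zeta,\qquad \pi_\alpha=v_f\ \text{ with }\ f(\zeta)=b(\zeta)\|\zeta\|^{\alpha-1}\hat k(L\zeta).$$
The integral for $\pi_\alpha$ converges absolutely and is real. Its frequencies are zeros of $s$, so $D\pi_\alpha=0$.

*The lower bound.* Put $r=L+|x|_*$. We claim that $r^\alpha\pi_\alpha(x)\ge c$ for all $x$, all large $L$ and all $\alpha$ close to 1. Otherwise there is a sequence with $L\to\infty$ and $\alpha\to1$ along which $\limsup r^\alpha\pi_\alpha(x)\le0$. We may assume that
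$$(t/r^3,\,y/r,\,L/r)\to(t_1,y_1,L_1),\qquad L_1+|(t_1,y_1)|_*=1.$$

Replace $\zeta$ by $\zeta/r$ in the integral. The functions $r^3\omega(\zeta/r)$ converge smoothly to $P$ on compact sets. As in (5.8), the dyadic terms of $r^\alpha\pi_\alpha(x)$ are bounded by $C\lambda^\alpha(1+\lambda)^{-2}$; here we use that they vanish unless $\lambda L/r\le C$. These bounds are uniformly summable for $1\le\alpha\le3/2$. Therefore
$$r^\alpha\pi_\alpha(x)\to\int H_b(t_1,y_1-L_1z)k(z)\,dz>0,$$
a contradiction. Fix a large $L$ and an $\alpha_0\le3/2$ for which the claim holds.

*An estimate for $v_f$.* We use the local smoothing argument of Kenig, Ponce and Vega (1991). Cover the support of $b$ by finitely many convex cones, on each of which some directional derivative satisfies $|\partial_v\omega(\zeta)|\ge c\|\zeta\|^2$ for small $\zeta$. On such a cone, replace the coordinate $v'\zeta$ by $\omega$. Apply Plancherel's theorem with $v'y$ fixed, and then integrate over $v'y$. For $f$ supported near zero in the support of $b$, this gives
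$$\int_{\|y\|\le4R}|v_f|^2\,dx\le CR\int|f|^2\|\zeta\|^{-2}d\zeta .$$
Differentiating $v_f$ multiplies $f$ by bounded factors. Sobolev's inequality on unit balls therefore gives the same bound for the lattice sum $\sum_{B_{3R}}|v_f|^2$.

Suppose now that $|f|\le C\|\zeta\|^{j+\alpha-4}$, with $j\in\{0,1,2\}$. Use this estimate on $\|\zeta\|\ge1/R$, and bound the rest of the integral for $v_f$ by $CR^{-j-\alpha}$. Then
$$R^{2j-6}\sum_{B_{3R}}|v_f|^2\le CR^{1-2\alpha}+CR^{2j-5}\int_{1/R}^1\lambda^{2j+2\alpha-7}d\lambda\le\frac C{(\alpha-1)R}. \tag{5.12}$$

*The upper bound.* Since $D\pi_\alpha=0$,
$$D(\pi_\alpha\phi_R)(x)=E[Z\pi_\alpha(x-N)\{\phi_R(x-N)-\phi_R(x)\}],$$
which vanishes outside $B_{3R}$. Expand the braces by Taylor's formula, and let $N_y$ be the projection of $N$ on $a^\perp$.

The first derivatives of $\phi_R$ in $y$ are $O(R^{-1})$. They multiply functions $v_f$ whose amplitudes contain the extra factor $E[ZN_ye^{-i\xi'N}]$. This factor is $O(\|\zeta\|^2)$, by symmetry and because $E[ZN_y]=0$.

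The second derivatives are $O(R^{-2})$. Their extra factor $E[ZNN'e^{-i\xi'N}]$ is $O(\|\zeta\|)$, by symmetry. The first derivative in $t$ and the remainder are $O(R^{-3})$, and they multiply translates of $\pi_\alpha$. Applying (5.12) with $j=2,1,0$, respectively, proves (5.11). □

**Proof of Theorem 2(iii).** Suppose that $\Delta_g\le0$. By (5.6), $m=\liminf_{R\to\infty}T(R)/R$ is finite. Apply (5.2) with $u=\pi_\alpha\phi_R$, use (5.11), and let $R\to\infty$ along a sequence on which $T(3R)/(3R)\to m$. This gives
$$\alpha\int_1^\infty T(R)R^{-\alpha-1}dR=\sum_x\frac{g(x)^2}{\max(1,|x|_*)^{\alpha}}\le C\Big(\frac m{\alpha-1}\Big)^{1/2}. \tag{5.13}$$
Multiply by $\alpha-1$ and let $\alpha\downarrow1$. The left side has lower limit at least $m$, while the right side tends to zero. Hence $m=0$, and then (5.13) forces $g=0$.

Finally, when the $q_i$ are rational, the products $q_iw_i$ are automatically distinct. This gives the last assertion of the theorem. □

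**Proof of Theorem 3.** Take a $g$ that gives domination for $\widetilde Z$, with quadratic excess risk $\widetilde\Delta_g$. Keep $g$ on one coset of the group generated by the atoms on which there is strict improvement, and set it to zero elsewhere. It still gives domination and now has countable support. The nonatomic part of $Z$ therefore contributes nothing to the excess risk at any $\theta$. By concavity, the excess risk under (3.1) is at most
$$\sum_zP(Z=z)\,l'(\|z\|^2)\{\|z+g(\theta+z)\|^2-\|z\|^2\},$$
which is a positive multiple of $\widetilde\Delta_g(\theta)$. □
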